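# Identification from a Single Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-based analyses usually treat a parameter as identified when some statistic has the right mean across all possible treatment assignments, although only one assignment is observed. I give necessary and sufficient conditions for learning from that one assignment. The main result concerns arbitrary parameters on which each of the $N$ units has influence at most $1/N$. For these, any design-unbiased statistic with second moment $N^{o(1)}$ can be turned into a uniformly consistent estimator, and this threshold is sharp. The result covers completely randomized and blocked experiments, for parameters that treat exchangeable units alike, and quasi-experiments with unknown assignment probabilities. I also define an identified set for any parameter under any assumptions. It describes the best confidence intervals that tolerate a few misrecorded units, determines the accuracy attainable with exponentially small error probability, and recovers the classical infinite population identified set.

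## 1 Introduction

An experiment on a finite population is run once. Which features of the population can it reveal? For infinite populations, identification theory answers this question. For finite populations there are two competing definitions of identification, and neither answers it.

The conventional definition asks whether the parameter is determined by the distribution of the data across assignments. The usual way to verify it is to exhibit a design-unbiased statistic. Kline and Masten (2025) show that, given overlap, this definition identifies every potential outcome of every unit. Chen, Roth, and Spiess (2026) show that it identifies the share of units harmed by treatment, and that almost nothing about this share can be learned beyond the classical bounds.

Kline and Masten propose instead to keep every parameter value consistent with the realized data. Randomization then has no identifying power, and the average treatment effect (ATE) is not point identified at any population size. So the first definition accepts parameters that cannot be learned, and the second rejects parameters that can.

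My first main contribution is to determine when averaging over counterfactual assignments says something about the realized one. Call a parameter *stable* if no unit can move it by more than $1/N$. Suppose a stable parameter has a design-unbiased statistic with bounded variance. The statistic may be nonlinear, inconsistent, and highly sensitive to individual observations. Theorem 1 shows that an explicit transformation of it is uniformly consistent, with error of order at most $(\log\log N)^2/\log N$.

Consistency survives as long as the variance is $N^{o(1)}$. Theorem 2 shows that it can fail when the variance is $N^a$, for any $a>0$, and that the rate is optimal up to the iterated logarithms. Corollary 1 then characterizes consistent estimability: a stable parameter can be learned exactly when it is asymptotically a Lipschitz function of the distribution of the data, once mixtures of populations are allowed.

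My second main contribution is an identified set that allows partial identification and needs neither stability nor symmetry. Theorem 3 matches it, from above and below, to the best confidence intervals that tolerate a few misrecorded units. For stable parameters, Theorem 4 shows that it also governs correctly recorded data: it gives the exact accuracy attainable with exponentially small error probability. The conventional and the classical infinite population conclusions are special cases.

One case is left open. When the design is known, Theorem 1 requires the parameter to treat units in the same randomization block alike. Theorems 3 and 4 do not, but they concern stronger notions of learning than consistency.

### 1.1 From Counterfactual Assignments to Observed Data

Table 1 shows why two conditions are needed. Outcomes are binary and treatment is assigned by fair coins. All three parameters are conventionally identified.

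| Parameter | Unit influence is $O(1/N)$ | Has a bounded unbiased estimator | Can be learned |
|---|---|---|---|
| $Y_1(1)$ | no | yes | no |
| Share with $Y_i(1)>Y_i(0)$ | yes | no | no |
| ATE | yes | yes | yes |

*Table 1: Three conventionally identified parameters.*

For the ATE, the unbiased estimator happens to be an average, so consistency is no surprise. Theorem 1 says that the form of the estimator is irrelevant.

The construction is as follows. Overwrite a small random fraction of the observed outcomes with a fixed value, recompute the statistic, and average over the overwriting. The altered dataset has two descriptions:

1. It is a noisy copy of the real data.
2. It is the exact data from a nearby population, in which some potential outcomes were overwritten *before* assignment.

Split the statistic into interactions among $k$ units, with variances $w_k$. Under the second description its conditional mean is the parameter of the nearby population, which barely fluctuates because of stability. This forces $\sum_{k\ge1}\kappa^kw_k$ to be tiny for some $\kappa>0$, so low-order interactions are negligible. Under the first description the averaged statistic has variance at most $\sum_{k\ge1}\lambda^kw_k$ for some $\lambda<1$, so high-order interactions are discounted away.

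### 1.2 Related Literature

The closest papers are Kline and Masten (2025) and Chen, Roth, and Spiess (2026). The latter bound what can be learned about monotonicity by constructing priors with nearly the same data distribution. I use such comparisons for arbitrary parameters, and prove converses. The first row of Table 1 is a version of an example of Imbens (2018). Heckman and Vytlacil (2007) describe unbiasedness as the conventional small sample criterion for identification, and Borusyak, Hull, and Jaravel (2025) and Rambachan and Roth (2025) reason from design-based moments. Theorem 1 says when that reasoning implies learning.

Recent work gives sharp minimax results for totals and average effects (Aronow and Lopatto 2026; Hull 2026; Sudijono, Dobriban, and Tchetgen Tchetgen 2026) and nonasymptotic intervals for the ATE (Sandoval et al. 2026; Freidling 2026). Sanguiao Sande and Zhang (2020) prove consistency of certain design-unbiased estimators by assuming that the *algorithm* is stable. I assume stability only of the *parameter*. I know of no earlier characterization of learnability for general finite population parameters.

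Several tools are borrowed. Theorem 1 uses the decomposition of Hoeffding (1948) and Efron and Stein (1981), together with noise operators in the style of Kahn, Kalai, and Linial (1988) and Benjamini, Kalai, and Schramm (1999). Polyanskiy, Suresh, and Wu (2017) smooth an unbiased estimator in a different problem with repeated samples. Blanc and Valiant (2025) compare contamination before and after sampling, allowing a much larger sample. Theorem 2 uses the secret sharing scheme of Shamir (1979).

Section 4 adapts the duality between moduli of continuity and bias–variance tradeoffs (Le Cam 1973; Donoho and Liu 1991; Donoho 1994; Armstrong and Kolesár 2018; Polyanskiy and Wu 2019). It also draws on known links among robustness, continuity, and concentration (Hampel 1971; Marton 1986). In that section the formulation is new and the tools are standard.

## 2 Setup

The analysis has four components.

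**1. The population.** A population $P$ is a list of $N$ rows $(Y_i(1),Y_i(0))\in\mathcal Y^2$. The set $\mathcal Y$ is finite and may grow with $N$ at any rate. Covariates are fixed and known, so I suppress them.

**2. Assumptions.** The true population lies in a known set $\mathcal P$.

**3. The parameter.** This is a function $\theta:\mathcal P\to[0,1]$. Both $\theta$ and $\mathcal P$ may depend on the covariates.

**4. The data.** One assignment $X\in\{0,1\}^N$ is drawn from the design, and we observe $D(P,X)=(X_i,Y_i(X_i))_{i\le N}$. Write $Q_P$ for the distribution of the data and $\mathbb E_P$ for the corresponding expectation.

A *prior* $\pi$ is a finitely supported distribution on $\mathcal P$. Let $Q_\pi=\sum_P\pi(P)Q_P$ and $\theta(\pi)=\sum_P\pi(P)\theta(P)$. Priors are only a device for comparing populations. All coverage and risk guarantees below hold for each fixed population.

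**Assumption A1 (Stability).** If $P,P'\in\mathcal P$ differ in $k$ rows, then $|\theta(P)-\theta(P')|\le k/N$.

**Assumption A2 (Blanking).** There is a value $y_0\in\mathcal Y$ such that $\mathcal P$ is closed under replacing any potential outcome by $y_0$.

I call this replacement *blanking*. A2 holds when outcomes are unrestricted or merely bounded. After rescaling, A1 holds for bounded averages, for the value of the best treatment rule in any class, and for the fraction of rows that must be changed to make the population fit a given model. It requires no smoothness.

## 3 Design-Based Moments and Learning

### 3.1 The Main Result

**Assumption A3 (Design).** One of the following holds.

(a) *Complete or Bernoulli randomization.* For a known $p\in[\underline p,1-\underline p]$, either $pN$ units are treated uniformly at random or units are treated independently with probability $p$. Both $\mathcal P$ and $\theta$ are invariant to permuting units.

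(b) *Blocked randomization.* Units are divided into blocks of size at most $\bar n$. In each block a fixed number are treated uniformly at random, independently across blocks. Both $\mathcal P$ and $\theta$ are invariant to permuting units within blocks.

(c) *Unknown assignment probabilities.* Units are treated independently with unknown probabilities $p_i\in[\underline p,\bar p]$, where $0<\underline p<\bar p<1$. Each $p_i$ counts as part of row $i$, and $\mathcal P$ is closed under changing $p_i$ within this interval.

Case (b) includes matched pairs and allows arbitrary dependence on block-level covariates. Case (c) needs no invariance and lets $p_i$ depend on the potential outcomes. Below, $c$ and $C$ denote positive constants that depend only on $\underline p$, $\bar p$, and $\bar n$.

**Theorem 1.** Suppose A1–A3 hold. Let $m$ be any statistic such that, for some $b\ge0$ and $V\ge1$,
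$$|\mathbb E_Pm-\theta(P)|\le b\quad\text{and}\quad\mathbb E_Pm^2\le V\qquad\text{for all }P\in\mathcal P.$$
Define
$$q=\frac{1+\log V}{\log\{1/(b+1/N)\}}.$$
If $0<q\le1/2$, there is an estimator $\widehat\theta$, computed from a single assignment, with
$$\sup_{P\in\mathcal P}\mathbb E_P|\widehat\theta-\theta(P)|\le C\,q\log^2(1/q).$$

For an exactly unbiased statistic, $q=(1+\log V)/\log N$. The bound therefore vanishes whenever $V=N^{o(1)}$. It also vanishes when $V$ is bounded and $b\to0$, however slowly.

In case (b) the estimator is especially simple. Select each block with probability $\eta$, and blank each observed outcome in a selected block with probability $1/2$. Then average the within-block symmetrization of $m$ over these choices, and clip the result to $[0,1]$. The proof takes $\eta$ proportional to $q\log^2(1/q)$.

In case (b), approximate invariance of $\theta$ is enough. Let $\theta^{\rm sym}$ be the average of $\theta$ over within-block permutations. It is stable, and the same average of $m$ has bias at most $b$ for it. So Theorem 1 holds for $\theta$ with $\sup_P|\theta-\theta^{\rm sym}|$ added to the bound. This covers parameters that vary little when closely matched units are exchanged.

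### 3.2 Sharpness

**Theorem 2.** Let treatment be assigned by fair coins. Let $N$ be sufficiently large, let $V\ge1$, and suppose $q=(1+\log V)/\log N\le1/2$. There are $\mathcal Y$, $\mathcal P$, and $\theta$ satisfying A1, A2, and A3(a) such that:

1. $\theta$ has an exactly unbiased estimator with second moment at most $V$ at every population.
2. Every estimator $\widehat\theta$ satisfies
$$\sup_{P\in\mathcal P}\mathbb E_P|\widehat\theta-\theta(P)|\ge c\max\left\{\frac{q}{\log(e/q)},\ \frac1{\log N}\right\}.$$

Thus $q$ is the right order of the worst case error, up to factors of $\log(1/q)$. In particular, a second moment of $N^a$ does not guarantee consistency for any $a>0$.

### 3.3 A Necessary and Sufficient Condition

**Corollary 1.** Consider a sequence of problems satisfying A1–A3 with fixed $\underline p$, $\bar p$, and $\bar n$. The following are equivalent.

1. Some estimators satisfy $\sup_P\mathbb E_P|\widehat\theta-\theta(P)|\to0$.
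2. Some statistics satisfy $\sup_P|\mathbb E_Pm-\theta(P)|\to0$ and $\sup_P\mathbb E_Pm^2=O(1)$.
3. There are $K<\infty$ and $b_N\to0$ such that, for all priors $\pi$ and $\pi'$,
$$|\theta(\pi)-\theta(\pi')|\le K\cdot{\rm TV}(Q_\pi,Q_{\pi'})+b_N,$$
where TV is total variation distance.

Condition 3 resembles the conventional definition, since it says that the distribution of the data determines the parameter. It differs in comparing mixtures of populations and in requiring Lipschitz dependence. For stable parameters, these two changes turn the conventional definition into an exact criterion for learning.

The share who benefit from treatment fails condition 3. To see this, draw the rows independently from two joint distributions that have the same marginals and different shares. The two data distributions then coincide.

## 4 An Identified Set for a Single Randomization

I now drop A1–A3 and allow partial identification.

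**Assumption A4 (Known design).** Either units are treated independently with known probabilities, or they are completely randomized within strata of any sizes. Every unit's treatment probability lies in $[\underline p,1-\underline p]$.

### 4.1 The Definition

Let $d(D,D')$ be the fraction of units whose records differ between two datasets. Let $W(\pi,\pi')$ be the smallest value of $\mathbb E\,d(D,D')$ over all couplings of $D\sim Q_\pi$ and $D'\sim Q_{\pi'}$.

**Definition 1.** The *identified set at $\pi$ with tolerance $\delta>0$* is
$$\Theta_\delta(\pi)=\{\theta(\pi'):W(\pi,\pi')\le\delta\}.$$
The *modulus of identification* is
$$\omega(\delta)=\max\{\theta(\pi')-\theta(\pi):W(\pi,\pi')\le\delta\}.$$

Because $W$ is convex, $\Theta_\delta(\pi)$ is an interval, which I write as $[L_\delta(\pi),U_\delta(\pi)]$. The prior $\pi$ describes the circumstances in which we want a procedure to be informative. The comparison prior $\pi'$ is unrestricted. Each population is assigned treatment once, and the two resulting datasets must nearly agree.

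### 4.2 Identification and Inference

Call an interval $[\widehat L,\widehat U]$, with endpoints in $[0,1]$, *$(\alpha,r)$-valid* if the following holds for every $P\in\mathcal P$. With probability at least $1-\alpha$, the interval contains $\theta(P)$ at every dataset within distance $r$ of the true one. Ordinary design-based validity is the case $r=0$.

**Theorem 3.** Suppose A4 holds, and let $\alpha\in(0,1)$.

1. Let $\Pi$ be any finite collection of priors, let $r\ge0$, and set $t=\sqrt{2\log(2|\Pi|/\alpha)/N}$. There is a single $(\alpha,r)$-valid interval such that, for every $\pi\in\Pi$,
$$\mathbb E_\pi\widehat L\ge L_{r+t}(\pi)-\alpha,\qquad\mathbb E_\pi\widehat U\le U_{r+t}(\pi)+\alpha.$$
2. If $r>0$, every $(\alpha,r)$-valid interval satisfies, for all $\pi$ and $\delta>0$,
$$\mathbb E_\pi\widehat L\le L_\delta(\pi)+\alpha+\delta/r,\qquad\mathbb E_\pi\widehat U\ge U_\delta(\pi)-\alpha-\delta/r.$$

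Part 1 says that the identified set can be attained, simultaneously for $e^{o(N)}$ priors with vanishing tolerance. Part 2 says that it cannot be beaten, apart from a change in tolerance. The next result makes no reference to misrecorded data.

**Theorem 4.** Consider a sequence of problems satisfying A1, A2, and A4 with fixed $\underline p$. Let
$$\omega^*=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\omega_N(\delta).$$
If $\Delta>\omega^*/2$, there are $a>0$ and estimators such that, for all large $N$,
$$\sup_{P\in\mathcal P}Q_P\big(|\widehat\theta-\theta(P)|>\Delta\big)\le e^{-aN}.$$
If $\Delta<\omega^*/2$, there are no such $a$ and estimators.

The condition $\omega^*=0$ is strictly stronger than the conditions of Corollary 1. An example follows the proof of Theorem 2.

### 4.3 The Prior Definitions

Let $F_P$ be the empirical joint distribution of the rows of $P$. Let $\pi_P$ be the prior that permutes those rows uniformly at random.

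**Proposition 1.**

1. Suppose A1 and A4 hold and $\pi$ is the point mass at $P$. Then every element of $\Theta_\delta(\pi)$ is within $\delta/\underline p$ of $\theta(P)$.
2. Suppose $\mathcal Y$ is fixed, $\mathcal P$ is unrestricted, A3(a) holds, and $\theta(P)=\vartheta(F_P)$ for a continuous function $\vartheta$. Let $F_{P_N}\to F$, $\delta_N\to0$, and $\sqrt N\delta_N\to\infty$. Then the endpoints of $\Theta_{\delta_N}(\pi_{P_N})$ converge to those of
$$\{\vartheta(F'):F'\text{ has the same two marginals as }F\}.$$

Part 1 explains the conventional definition. A procedure tailored in advance to the true population can confirm that the data agree with it, so at a point mass every stable parameter looks identified. Part 2 shows that declining to tailor the procedure to the unit labels restores the classical identified set. There are only polynomially many priors $\pi_P$ in that setting, so Theorem 3 attains all of these sets with one interval.

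Finally, when $\alpha=r=0$, a valid interval must contain $\theta(P)$ for every $P$ consistent with the realized data. That requirement gives the set of Kline and Masten (2025).

## 5 Conclusion

Moment conditions that average over counterfactual assignments can be vacuous. This paper shows when they are not. For a stable parameter, an unbiased statistic of subpolynomial variance can always be exchanged for a consistent estimator, and no polynomial variance bound suffices. For general parameters, comparing the data generated by mixtures of populations yields an identified set that describes attainable inference.

Three questions remain. First, I do not know whether the invariance in A3(a) and A3(b) can be dropped. Second, I do not know whether Lipschitz continuity in Corollary 1 can be weakened to continuity. Third, the linear programs behind Theorem 3 are exponentially large in general, so computing them requires additional structure.

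## Appendix A: Proofs of Main Results

### A.1 Proofs for Section 3

**Lemma 1.** Let $Z=(Z_j)$, $\Omega=(\Omega_j)$, and $R=(R_j)$ be finite-valued random vectors. Suppose the pairs $(\Omega_j,Z_j)$ are independent across $j$, and so are the pairs $(R_j,Z_j)$. Let $0<\kappa\le\lambda<1$, and suppose that for every $j$ and every function $\phi$,
$$\operatorname{var}\mathbb E[\phi(Z_j)\mid\Omega_j]\le\lambda\operatorname{var}\phi(Z_j),\qquad\operatorname{var}\mathbb E[\phi(Z_j)\mid R_j]\ge\kappa\operatorname{var}\phi(Z_j).\tag{1}$$
Then, with $\gamma=\log\lambda/\log\kappa$, every function $g=g(Z)$ satisfies
$$\operatorname{var}\mathbb E[g\mid\Omega]\le\big(\operatorname{var}\mathbb E[g\mid R]\big)^\gamma(\operatorname{var}g)^{1-\gamma}.$$

*Proof.* Let $H_j$ be the space of mean zero functions of $Z_j$. Write the Hoeffding decomposition $g=\mathbb Eg+\sum_{S\ne\emptyset}g_S$, where $g_S\in\bigotimes_{j\in S}H_j$, and put $w_S=\mathbb Eg_S^2$.

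On $\bigotimes_{j\in S}H_j$, conditioning on $\Omega$ is the tensor product of the one-coordinate conditional expectations. Its singular values are products of theirs, and its ranges for different $S$ are orthogonal. The same holds for $R$. So (1) gives
$$\operatorname{var}\mathbb E[g\mid\Omega]\le\sum_{S\neq\emptyset}\lambda^{|S|}w_S,\qquad\operatorname{var}\mathbb E[g\mid R]\ge\sum_{S\neq\emptyset}\kappa^{|S|}w_S.$$
Since $\lambda^{|S|}w_S=(\kappa^{|S|}w_S)^\gamma w_S^{1-\gamma}$, Hölder's inequality finishes the proof. ∎

I verify (1) using two facts. Write osc for the maximum minus the minimum.

*Fact 1.* Suppose that on an event $A$ of probability $a$, independent of $\Omega_j$, the variable $Z_j$ is drawn independently of $\Omega_j$. Then the first inequality in (1) holds with $\lambda=1-a$. Indeed, its left side is at most $(1-a)^2\operatorname{var}(\phi\mid A^c)$, and $\operatorname{var}\phi\ge(1-a)\operatorname{var}(\phi\mid A^c)$.

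*Fact 2.* Suppose some values of $R_j$ each have probability at least $c\eta$. Suppose also that, for every $\phi$, $\operatorname{osc}\phi$ is at most $C$ times the oscillation of $\mathbb E[\phi\mid R_j]$ over those values. Then the second inequality in (1) holds with $\kappa=c'\eta^2$. This follows because a random variable taking values $u$ and $v$ with probabilities $p_u$ and $p_v$ has variance at least $p_up_v(u-v)^2$, while $\operatorname{var}\phi\le(\operatorname{osc}\phi)^2$.

**Proof of Theorem 1.** Set $m=0$ on datasets that no population can generate. In cases (a) and (b), average $m$ over the permutations named in A3. This preserves its bias and second moment bounds, so assume $m$ is invariant.

For an array of bits $R=(R_{ix})$, let $P^R$ be $P$ with $Y_i(x)$ blanked whenever $R_{ix}=1$. Fix $P$ and $\eta\in[N^{-1/4},1/4]$. Put $\epsilon=b+N^{-1/8}$ and suppose $\epsilon\le1$. Step 5 checks these two conditions.

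**Step 1: A common argument.** In each case I construct $\Omega$, $R$, $Z$, a function $g(Z)$, and a function $\bar\theta(R)$ with three properties.

- (C1) The variable $\mathbb E[g\mid\Omega]$ can be generated from the data without knowing $P$, except on an event of probability at most $C\epsilon$.
- (C2) Lemma 1 applies with $\lambda=1-c\eta$ and $\kappa=c\eta^2$.
- (C3) We have
$$\mathbb Eg^2\le2V,\qquad|\mathbb E[g\mid R]-\bar\theta(R)|\le C\sqrt V\epsilon,$$
$$\operatorname{var}\bar\theta(R)\le C/N,\qquad\mathbb E|\bar\theta(R)-\theta(P)|\le C\eta.$$

By (C3), $\operatorname{var}\mathbb E[g\mid R]\le CV\epsilon^2$ and $|\mathbb Eg-\theta(P)|\le C\eta+C\sqrt V\epsilon$. By Lemma 1,
$$\operatorname{var}\mathbb E[g\mid\Omega]\le CV\epsilon^{2\gamma},\qquad\text{where }1\ge\gamma\ge\frac{c\eta}{\log(1/\eta)}.$$
Let $\widehat\theta$ be $\mathbb E[g\mid\Omega]$ clipped to $[0,1]$, and let it equal $1/2$ on the exceptional event. Averaging over any auxiliary randomness can only lower its mean absolute error. Hence
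$$\mathbb E_P|\widehat\theta-\theta(P)|\le C\eta+C\sqrt V\epsilon^\gamma.\tag{2}$$

In every case $\bar\theta$ is a function of independent coordinates. Its variance is bounded using A1 and the bounded differences inequality $\operatorname{var}f\le\frac14\sum_jc_j^2$, where $c_j$ bounds the effect of coordinate $j$.

**Step 2: Case (b).** Let $j$ index blocks, and let $\Omega_j$ be the assignment in block $j$. Independently, with probability $\eta$ let the bits $R_j=(R_{ix})_{i\in j,\,x\in\{0,1\}}$ be fair coins, and otherwise set them all to zero. Let
$$Z_j=(S_1,S_0),\qquad S_x=\{i\in j:X_i=x,\ R_{ix}=0\}.$$
Because $m$ is invariant and treated counts are fixed, $g=m(D(P^R,X))$ is a function of $Z$. Its conditional mean given $X$ uses only observed outcomes, which gives (C1).

Take $\bar\theta(R)=\theta(P^R)$. Since $\mathbb E[g\mid R]=\mathbb E_{P^R}m$, (C3) follows from A1, A2, and the assumptions on $m$.

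For (C2), all bits in a block equal one with probability at least $\eta4^{-\bar n}$. Then $Z_j=(\emptyset,\emptyset)$, so Fact 1 applies.

Next, the linear map $\phi\mapsto(\mathbb E[\phi\mid R_j=r])_r$ is injective. To see this, take $(T_1,T_0)$ in the support of $Z_j$, and choose $r$ with $r_{ix}=0$ exactly when $i\in T_x$. Then $\mathbb E[\phi\mid R_j=r]$ is a positive multiple of $\phi(T_1,T_0)$ plus multiples of $\phi$ at smaller pairs of sets. Induction on $|T_1|+|T_0|$ gives injectivity.

This map preserves constants, does not depend on $\eta$, and has finitely many possible forms given $\bar n$. Hence $\operatorname{osc}\phi\le C\operatorname{osc}_r\mathbb E[\phi\mid R_j=r]$. Every $r$ has probability at least $\eta4^{-\bar n}$, so Fact 2 applies.

**Step 3: Case (c).** Let $p_0=(\underline p+\bar p)/2$ and $h=(\bar p-\underline p)/4$. Let $\Omega_i$ be unit $i$'s observed record. With probability $1-\eta$ let $Z_i=\Omega_i$. Otherwise let $Z_i$ be a blank record whose treatment is a fresh Bernoulli$(p_0)$ draw.

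Regard $Z_i$ as having four distinct states: treated or control, and true or blank. Let $g$ be $m$ evaluated at these records. Then (C1) holds and Fact 1 applies.

For the second description, write row $i$ as $(p_i,y_1,y_2)=(p_i,Y_i(1),Y_i(0))$. Put $p_i'=p_0+(p_0-p_i)/2$, so that $p_i'\pm h\in[\underline p,\bar p]$. Let $R_i$ select the true row with probability $1-4\eta/3$, and each of the four rows
$$(p_i,y_1,y_0),\qquad(p_i,y_0,y_2),\qquad(p_i'+h,y_0,y_0),\qquad(p_i'-h,y_0,y_0)$$
with probability $\eta/3$. Draw a record from the selected row.

The true treated and true control states have probabilities $(1-\eta)p_i$ and $(1-\eta)(1-p_i)$. The blank treated state has probability $(\eta/3)(p_i+2p_i')=\eta p_0$. So this record has the distribution of $Z_i$. Let $\bar\theta(R)$ be the parameter of the selected population. Then (C3) follows as in Step 2.

Three differences between values of $\mathbb E[\phi\mid R_i]$ are
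$$p_i\{\phi(\text{treated, true})-\phi(\text{treated, blank})\},$$
$$(1-p_i)\{\phi(\text{control, true})-\phi(\text{control, blank})\},$$
$$2h\{\phi(\text{treated, blank})-\phi(\text{control, blank})\}.$$
These link all four states, so Fact 2 applies.

**Step 4: Case (a).** The additional difficulty here is that the size of the treatment group remains visible after blanking. I remove its effect by making the blanking rates random.

*The product model.* Let the $\Omega_i$ be independent, taking the values $1$, $0$, and $\bot$ with probabilities $(1-\eta)p$, $(1-\eta)(1-p)$, and $\eta$. Obtain $Z_i$ by replacing $\Omega_i$ with $\bot$ with probability $\eta$. Fact 1 applies.

Equivalently, draw independent $X_i^*\sim{\rm Bernoulli}(p)$ and independent bits $R_{ix}$ with mean $1-(1-\eta)^2$. Set $Z_i=X_i^*$ if $R_{iX_i^*}=0$, and $Z_i=\bot$ otherwise. Changing $R_i$ from $(0,0)$ by one bit changes $\mathbb E[\phi\mid R_i]$ by $p\{\phi(\bot)-\phi(1)\}$ or by $(1-p)\{\phi(\bot)-\phi(0)\}$. So Fact 2 applies, and (C2) holds.

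*Generating $\Omega$.* Let $N_1$ be the number treated. Draw the numbers of ones and zeros in $\Omega$ from their trinomial distribution. Then select that many treated and control units uniformly at random. By exchangeability this produces the correct distribution, unless a requested number exceeds the size of its group. Each mean gap is at least $\eta\underline pN$ and each standard deviation is $O(\sqrt N)$. So failure has probability at most $C/(\eta\sqrt N)\le C\epsilon$.

*The function $g$.* Let $\bar m$ be $m$ clipped to $[-M,M]$, with $M$ chosen below. For disjoint sets $S_1,S_0$ and an integer $t$, let $\bar m_t(S_1,S_0)$ be the value of $\bar m$ on the following dataset:

- the treated outcomes are $(Y_i(1))_{i\in S_1}$, padded with blanks to size $t$;
- the control outcomes are $(Y_i(0))_{i\in S_0}$, padded with blanks to size $N-t$.

Set $\bar m_t=0$ if the padding is impossible.

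Draw $T$ with the distribution of $N_1$, and draw $\rho_1,\rho_0$ uniformly from $[1-\eta,1]$, all independently. Form $S_x'$ by keeping each member of $\{i:Z_i=x\}$ with probability $\rho_x$. Define
$$g(Z)=\mathbb E[\bar m_T(S_1',S_0')\mid Z].$$
Computing $\mathbb E[g\mid\Omega]$ uses only observed outcomes, so (C1) holds.

*Comparison with the real design.* Let $\mu_t$ be the distribution of ${\rm Bin}(t,\rho)$ when $\rho$ is uniform on $[1-\eta,1]$. Integrating the derivative of a binomial tail in $\rho$ gives, for $k\ge0$,
$$(t+1)\eta\,\mu_t(k)=\mathbb P\{{\rm Bin}(t+1,1)>k\}-\mathbb P\{{\rm Bin}(t+1,1-\eta)>k\}.$$
For fixed $\rho$, the tail functions of ${\rm Bin}(n,\rho)$ and ${\rm Bin}(n',\rho)$ have $\ell_1$ distance $\rho|n-n'|$. Therefore $\|(t+1)\mu_t-(t'+1)\mu_{t'}\|_1\le2|t-t'|/\eta$, and so
$$\|\mu_t-\mu_{t'}\|_1\le\frac{3|t-t'|}{\eta(t'+1)}.\tag{3}$$

Consider two random triples:

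- $(T,S_1^*,S_0^*)$, where $S_x^*$ keeps each member of $\{i:X_i^*=x\}$ with probability $\rho_x$;
- $(N_1,S_1^\circ,S_0^\circ)$, where $S_x^\circ$ keeps each member of $\{i:X_i=x\}$ with probability $\rho_x$, and $X$ follows the real design.

In both triples the sets are uniform given the first coordinate and their sizes. Let $t_0=\lfloor pN\rfloor$. Both $N_1$ and $\sum_iX_i^*$ have mean distance at most $2\sqrt N$ from $t_0$. By (3), in both triples the first coordinate and the two sizes have joint distribution within $C/(\eta\sqrt N)$, in $\ell_1$, of
$${\rm Law}(N_1)\otimes\mu_{t_0}\otimes\mu_{N-t_0}.$$
So the distributions of the two triples are within $\tau=C_1N^{-1/4}$ of each other in $\ell_1$, for a constant $C_1$. Choose $M=\sqrt{V/\tau}$.

Fix $R$, and write $R_x=\{i:R_{ix}=1\}$. Then $\mathbb E[g\mid R]$ is the mean of $\bar m_t(S_1\setminus R_1,S_0\setminus R_0)$ under the first triple. Under the second triple the same expression equals $\bar m(D(P^{R\vee R'},X))$. Here $R'$ blanks each entry in column $x$ with probability $1-\rho_x$, and is independent of $X$.

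Put $\bar\theta(R)=\mathbb E_{R'}\theta(P^{R\vee R'})$. Clipping changes the mean of $m$ by at most $V/M$ at every population. Therefore
$$|\mathbb E[g\mid R]-\bar\theta(R)|\le M\tau+V/M+b=2\sqrt{V\tau}+b\le C\sqrt V\epsilon.$$
Jensen's inequality and the same comparison give $\mathbb Eg^2\le V+M^2\tau=2V$.

Each of the $2N$ independent bits of $R$ changes $\bar\theta$ by at most $1/N$, so $\operatorname{var}\bar\theta\le1/(2N)$. The expected number of blanked entries is at most $6\eta N$, so $\mathbb E|\bar\theta-\theta(P)|\le6\eta$. This proves (C3).

**Step 5: Choosing $\eta$.** It suffices to treat $q$ below a small constant, since otherwise the theorem is trivial for large $C$. Let
$$\ell=\log\{1/(b+1/N)\}=(1+\log V)/q,$$
so that $1/q\le\ell\le\log N$. Then $\epsilon\le2e^{-\ell/8}\le e^{-\ell/16}$.

Take $\eta=C_2\,q\log^2(1/q)$. For small $q$ this lies in $[N^{-1/4},1/4]$, because $\eta\ge q\ge1/\log N$. Also $\gamma\ge cC_2\,q\log(1/q)$. Choose $C_2\ge1$ so that $cC_2\ge16$. Then
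$$\sqrt V\epsilon^\gamma\le\sqrt V\exp\{-(1+\log V)\log(1/q)\}\le q.$$
Substituting into (2) completes the proof. ∎

**Proof of Theorem 2.** Fix integers $s\ge1$ and $k$ with $2s\le k\le N$. Put $B=\lfloor N/k\rfloor$ and $K_k=\sum_{j<s}\binom kj$. Take a finite field with more than $k$ elements, and fix $k$ distinct nonzero points in it.

For $v\in\{0,1\}$, let $\mathcal C_v$ be the set of vectors obtained by evaluating, at these points, a polynomial of degree at most $k-s$ with constant term $v$. Vectors in $\mathcal C_0$ and $\mathcal C_1$ differ in at least $s$ positions. Any $k-s$ coordinates of a uniform draw from $\mathcal C_v$ are jointly uniform, for both values of $v$.

*The parameter.* An outcome is either $y_0$ or a triple consisting of a group in $\{1,\dots,B\}$, a position in $\{1,\dots,k\}$, and a field element. Let $\mathcal P$ contain the populations in which all control outcomes are $y_0$ and no group–position pair appears twice.

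Each group $j$ then determines a vector $z_j$ of length $k$, possibly with blank positions. Count blanks as disagreements in Hamming distance, and define
$$\phi(z)=\max\{s-\operatorname{dist}(z,\mathcal C_0),0\},\qquad\theta(P)=\frac1{2N}\sum_{j=1}^B\phi(z_j).$$
Changing one row changes at most two positions, so A1 holds. A2 and A3(a) hold by construction.

*An unbiased estimator.* Let $O_j$ be the set of nonblank positions observed in group $j$. Let $z_{j,T}$ be $z_j$ with the positions outside $T$ blanked. Define
$$\widehat\phi_j=\sum_{T\subseteq O_j}2^{|T|}(-1)^{|O_j\setminus T|}\phi(z_{j,T}),\qquad m=\frac1{2N}\sum_j\widehat\phi_j.$$
The set $O_j$ is a uniformly random subset of the nonblank positions. So the term for $T$ has mean zero unless $T$ contains all of them, and hence $\mathbb E_P\widehat\phi_j=\phi(z_j)$.

Only the $K_k$ sets with $|T|>k-s$ can contribute to the sum. Thus $|\widehat\phi_j|\le s2^kK_k$, and $\widehat\phi_j\neq0$ with probability at most $K_k2^{-k}$. The groups are independent, so
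$$\operatorname{var}_Pm\le\frac{s^22^kK_k^3}{4Nk}.\tag{4}$$

*A lower bound.* Let $\pi_v$ use a fixed allocation of units to positions and draw the $z_j$ independently and uniformly from $\mathcal C_v$. The parameter equals $Bs/(2N)$ under $\pi_0$ and zero under $\pi_1$. The two datasets can be coupled to agree in every group with at most $k-s$ treated units. So ${\rm TV}(Q_{\pi_0},Q_{\pi_1})\le BK_k2^{-k}$.

Put $L=\log_2N$ and take $s\le L/20$. Let $k$ be the least integer with $2^k\ge2NK_k$. Then $k>L$. Also $k\le2L$ for large $N$, because
$$K_{\lfloor2L\rfloor}\le(2eL/s)^s\le N^{0.34}.$$
Minimality gives $2^k\le4NK_k$.

With this choice the total variation distance is at most $1/2$. The two-point bound therefore shows that every estimator has worst case mean absolute error at least
$$\frac14\cdot\frac{Bs}{2N}\ge\frac{s}{32L}.\tag{5}$$

Since $\theta\le1/4$, (4) gives $\mathbb E_Pm^2\le1/16+s^2K_k^4/k$. This is at most $1$ when $s=1$, and at most $(2eL/s)^{5s}$ in general. Choose the largest $s\le L/20$ with $(2eL/s)^{5s}\le V$, or $s=1$ if there is none. Then $\mathbb E_Pm^2\le V$, and (5) is at least $c/\log N$.

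If $s=\lfloor L/20\rfloor$, then (5) is at least a constant. Otherwise $s+1$ violates the inequality defining $s$. With $x=s/L$, this gives $q\le Cx\log(C/x)$. It follows first that $x\ge cq^2$, and then that $x\ge cq/\log(e/q)$. ∎

The same construction separates Corollary 1 from Theorem 4. Take $s=k/4$ and let $k\to\infty$ with $k=o(\log N)$. By (4), $m$ is uniformly consistent. However, the coupling above gives $W(\pi_0,\pi_1)\le K_k2^{-k}\to0$, while $\theta(\pi_0)-\theta(\pi_1)\to1/8$. Hence $\omega^*\ge1/8$.

**Proof of Corollary 1.** Suppose statement 1 holds, and clip $\widehat\theta$ to $[0,1]$. Then statement 3 holds with $K=1$ and $b_N=2\sup_P\mathbb E_P|\widehat\theta-\theta(P)|$.

Suppose statement 3 holds. Apply the minimax theorem to the compact convex set of statistics $f$ with values in $[0,K]$:
$$\min_f\sup_{\pi,\pi'}\{\theta(\pi')-\theta(\pi)-\mathbb E_{\pi'}f+\mathbb E_\pi f\}=\sup_{\pi,\pi'}\{\theta(\pi')-\theta(\pi)-K\,{\rm TV}(Q_\pi,Q_{\pi'})\}\le b_N.$$
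For the minimizing $f$, the values $\theta(P)-\mathbb E_Pf$ lie in an interval of length $b_N$. Adding a constant of magnitude at most $K+1$ to $f$ gives statement 2.

Statement 2 implies statement 1 by Theorem 1, since $q\to0$. ∎

### A.2 Proofs for Section 4

Let $\operatorname{Lip}f$ denote the Lipschitz constant of a statistic $f$ with respect to $d$.

**Lemma 2.** Suppose A4 holds and $\operatorname{Lip}f\le1$. Then $\operatorname{var}_Pf\le1/N$, and $Q_P(f-\mathbb E_Pf>x)\le e^{-Nx^2/2}$ for all $x>0$.

*Proof.* Reveal the assignments one at a time. Given the past, the assignment distributions conditional on $X_i=1$ and on $X_i=0$ can be coupled to differ at unit $i$ and at most one other unit. Each martingale increment of $f$ therefore lies in an interval of length $2/N$. This gives the variance bound, and the Azuma–Hoeffding inequality gives the tail bound. ∎

**Lemma 3.** For $\delta>0$,
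$$L_\delta(\pi)=\max_f\{\mathbb E_\pi f-\delta\operatorname{Lip}f:\ \mathbb E_Pf\le\theta(P)\text{ for all }P\in\mathcal P\},\tag{6}$$
$$\omega(\delta)=\min_f\Big\{2\max_P|\mathbb E_Pf-\theta(P)|+\delta\operatorname{Lip}f\Big\}.\tag{7}$$

*Proof.* By Kantorovich–Rubinstein duality,
$$W(\pi,\pi')=\max\{\mathbb E_\pi f-\mathbb E_{\pi'}f:\operatorname{Lip}f\le1\}.$$
Thus $\sup_f\{\mathbb E_\pi f-\mathbb E_{\pi'}f-\delta\operatorname{Lip}f\}$ is zero when $W(\pi,\pi')\le\delta$ and infinite otherwise.

The priors form a compact simplex, so the minimax theorem gives
$$L_\delta(\pi)=\sup_f\Big\{\mathbb E_\pi f-\delta\operatorname{Lip}f+\min_P[\theta(P)-\mathbb E_Pf]\Big\},$$
$$\omega(\delta)=\inf_f\Big\{\operatorname{osc}_P[\theta(P)-\mathbb E_Pf]+\delta\operatorname{Lip}f\Big\}.$$
Adding a constant to $f$ yields (6) and (7). Both are finite linear programs with finite values, so their optima are attained. ∎

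**Proof of Theorem 3.** I treat lower endpoints. For upper endpoints, replace $\theta$ by $1-\theta$.

*Part 1.* For each $\pi\in\Pi$, let $f_\pi$ attain (6) at $\delta=r+t$. Put
$$\widehat L_\pi=f_\pi-(r+t)\operatorname{Lip}f_\pi,$$
and let $\widehat L$ be $\max_\pi\widehat L_\pi$ clipped to $[0,1]$.

By Lemma 2, $f_\pi\le\theta(P)+t\operatorname{Lip}f_\pi$ except with probability at most $\alpha/(2|\Pi|)$. When this inequality holds, $\widehat L_\pi\le\theta(P)$ at every dataset within distance $r$. A union bound over $\Pi$ and the two endpoints proves validity.

By construction $\mathbb E_\pi\widehat L_\pi=L_{r+t}(\pi)\ge0$. Since $\mathbb E_\pi f_\pi\le1$, this implies $\operatorname{Lip}f_\pi\le1/t$. By Lemma 2, the loss from clipping at one is at most
$$\mathbb E_\pi(\widehat L_\pi-1)_+\le\frac1t\int_t^\infty e^{-Nx^2/2}\,dx\le\frac{e^{-Nt^2/2}}{Nt^2}\le\alpha.$$

*Part 2.* Let $\pi'$ attain $L_\delta(\pi)$. Draw $P'\sim\pi'$ and its data $D'$, coupled with $D\sim Q_\pi$ so that $\mathbb E\,d(D,D')\le\delta$. By Markov's inequality, $d(D,D')\le r$ except with probability at most $\delta/r$.

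Validity at $P'$ then gives $\widehat L(D)\le\theta(P')$ except with probability at most $\alpha+\delta/r$. Both quantities lie in $[0,1]$, so taking expectations proves the claim. ∎

**Proof of Theorem 4.** Suppose $\Delta>\omega^*/2$. Choose $\delta>0$ with $\omega_N(\delta)<2\Delta$ for all large $N$, and let $f$ attain (7). By Lemma 2, except with probability at most $2e^{-N\delta^2/8}$,
$$|f-\theta(P)|\le|\mathbb E_Pf-\theta(P)|+\frac\delta2\operatorname{Lip}f\le\frac{\omega_N(\delta)}2<\Delta.$$

Conversely, suppose that $\widehat\theta$ misses by more than $\Delta$ with probability at most $e^{-aN}$ at every population. Let $J_r\le(e/r)^{rN}$ be the number of sets of at most $rN$ units. Take $r>0$ small enough that
$$J_r^2\,\underline p^{-rN}e^{-aN}\to0.$$

For a set $S$ of units, let $P^S$ be $P$ with both outcomes of every unit in $S$ blanked. Call an assignment $x$ in the support of the design *bad for $P$* if
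$$|\widehat\theta(D(P^S,x))-\theta(P^S)|>\Delta\quad\text{for some }S\text{ with }|S|\le rN.$$
The bad assignments have probability at most $J_re^{-aN}$.

Under A4, two supported assignments that differ in $j$ places have probability ratio at most $\underline p^{-j}$. So the assignments within $rN$ changes of a bad one have probability at most $J_r^2\underline p^{-rN}e^{-aN}$, which tends to zero.

Now let $W(\pi,\pi')\le\delta$. Extend an optimal coupling of the datasets to a coupling of $(P,X)$ and $(P',X')$, in which each assignment follows the design independently of its own population. Let $S$ be the set of units whose records differ. Outside an event of probability $\delta/r+o(1)$, three things hold:

- $|S|\le rN$;
- $X$ is not bad for $P$;
- $X'$ is not within $rN$ changes of an assignment that is bad for $P'$.

In that case $X$ is not bad for $P'$ either. Since $D(P^S,X)=D(P'^S,X)$, A1 gives $\theta(P')-\theta(P)\le2\Delta+2r$. Taking expectations,
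$$\omega_N(\delta)\le2\Delta+2r+\delta/r+o(1).$$
Let $N\to\infty$, then $\delta\downarrow0$, and then $r\downarrow0$. This gives $\omega^*\le2\Delta$. ∎

**Proof of Proposition 1.**

*Part 1.* Let $f$ be the fraction of observed outcomes that disagree with the corresponding entry of $P$. Then $\operatorname{Lip}f\le1$ and $\mathbb E_Pf=0$. If $P'$ differs from $P$ in $k$ rows, then
$$\mathbb E_{P'}f\ge\underline p\,k/N\ge\underline p\,|\theta(P')-\theta(P)|.$$
Average over $\pi'$, and use $\mathbb E_{\pi'}f\le W(\pi,\pi')\le\delta$.

*Part 2.* The frequency of each record $(x,y)$ is a 1-Lipschitz statistic. Its mean is the probability of treatment $x$ times the population frequency of $Y_i(x)=y$.

Suppose $W(\pi_{P_N},\pi')\le\delta_N$ and $P'\sim\pi'$. By Lemma 2, each marginal frequency of $P'$ differs from that of $P_N$ by at most $(\delta_N+2/\sqrt N)/\underline p$ in mean. By continuity and compactness, the distance from $\vartheta(F_{P'})$ to the limiting interval tends to zero in probability. It is bounded, so it also tends to zero in mean. Hence the identified set is asymptotically contained in that interval.

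Conversely, let $F'$ have the same marginals as $F$. Round $F'$ to a population of size $N$. Then alter $o(N)$ entries to obtain $P_N'$ with exactly the marginal frequencies of $P_N$, so that $F_{P_N'}\to F'$.

The datasets under $\pi_{P_N}$ and $\pi_{P_N'}$ are exchangeable. They can therefore be coupled so that $d$ equals half the $\ell_1$ distance between their record frequencies. These $2|\mathcal Y|$ frequencies have the same means under both priors. Lemma 2 gives
$$W(\pi_{P_N},\pi_{P_N'})\le2|\mathcal Y|/\sqrt N\le\delta_N$$
for large $N$. Thus $\theta(P_N')\in\Theta_{\delta_N}(\pi_{P_N})$, and $\theta(P_N')\to\vartheta(F')$. ∎
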